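# On the Price of One-Shot Delivery in D2D Caching with a Given Uncoded Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In device-to-device (D2D) caching, delivery is *one-shot* if every requested bit is decoded from the transmission of a single user. When the uncoded placement can be optimized, this constraint is known to cost at most a factor of 2. We determine the order of its largest cost when the placement is given. With $K$ users, $N$ files and caches of size $M$, the cost is at most a factor of $N/M$ for every uncoded placement that stores each bit at $KM/N$ users. This bound is tight up to a constant, both for the worst-case load and for the average load under uniform demands. For every rational $M/N\le 1/40$, a suitable $K$ and any $N\ge K$, we construct such a placement, identical for all files, on which an XOR scheme that decodes each bit from *two* users beats every one-shot scheme by a factor of $\Omega(N/M)$. The converse allows nonlinear codes and arbitrary file-splitting.

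## I. Introduction

Content stored at wireless devices during quiet hours can reduce the traffic at busy hours. A caching system fills the memories in a *placement phase*, before the requests are known, and serves the requests in a *delivery phase*. Maddah-Ali and Niesen (MAN) [1] showed that a server can use the caches to serve many users with one coded transmission. Ji, Caire and Molisch [2] obtained a similar gain in D2D networks, where only the users transmit.

Yapar, Wan, Schaefer and Caire [3] studied D2D caching with uncoded placement and one-shot delivery. Under this constraint the network decomposes into $K$ shared-link systems, one for each sender. They proved that their one-shot scheme is within a factor of 2 of every scheme with uncoded placement, in both worst-case and average load. For $N\ge K$ and integer $KM/N$, its worst-case load is exactly optimal under uncoded placement [4], [5].

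These guarantees are obtained with the MAN placement. Other placements are also of interest, for instance because they need fewer sub-files [6], and the decomposition into shared-link systems applies to all of them. We ask how much the decomposition can lose once the placement is fixed.

The closest results concern embedded index coding, where Porter and Wootters [7] call one-shot codes *task-based*. Haviv [8] found instances with optimal length $\Theta(k)$ and task-based length $\Theta(k^2)$. His messages are indivisible bits. If they may be split, as in [3], the gap on those instances falls to at most $4/3+o(1)$ by Theorem 1 below, because each message is known to about three quarters of the nodes. Low-rank matrices with triangle-free support [9] also separate the two kinds of delivery, and they suggested the two-step decoding used here. In all these instances the side information is tailored to one demand vector. A separation in caching needs a single placement that admits cheap delivery for *every* demand.

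**Contributions.** We show how to turn any delivery scheme into a one-shot scheme at a cost of at most $\min\{K/t,\sqrt K+1\}$, when every bit is cached by at least $t$ users. For $t=KM/N$ the first term is $N/M$.

Our main result is that a loss of order $N/M$ occurs, for both the worst-case and the average load, on a placement that treats all files alike. The sub-files form a square array, and each user caches a cross-shaped part of it. Decoding from two senders is enough to obtain the gain.

We also show that a loss of $(N/M)^{1-\epsilon}$ occurs with a number of users polynomial in $N/M$. Finally, for a single demand, the factor $N/M$ is attained up to an additive 2 on an infinite family of placements.

## II. Problem Setting

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $\mathbb Z_n$ for the integers modulo $n$. The symbol $|\cdot|$ denotes the size of a set or the length of a string. Matrices and sums of packets are over $\mathbb F_2$, and $\otimes$ is the Kronecker product.

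### B. D2D Caching Problem Setting

We use the model of [3]. There are $N$ files $W_1,\dots,W_N$ of $F$ bits and $K$ users, each of which stores $MF$ of these bits. Let $W_{p,\mathcal V}$ be the part of file $p$ cached by exactly the users in $\mathcal V$. A placement $\mathcal M$ is specified by the rational numbers $x_{p,\mathcal V}=|W_{p,\mathcal V}|/F$, with $x_{p,\emptyset}=0$. It is *file-symmetric* if $x_{p,\mathcal V}$ does not depend on $p$. It is *regular* if every bit is cached by exactly $KM/N$ users. The MAN placement has both properties.

Given a demand $\mathbf d\in[N]^K$, user $i$ broadcasts a function $X_i$ of its cache, of length $R_iF$. User $k$ must recover $W_{d_k}$ without error from the broadcasts and its cache. The load is $\sum_iR_i$. The number of distinct requested files is $N_{\rm e}(\mathbf d)$.

**Definition 1 (One-shot and two-shot delivery).** Delivery is *one-shot* if, for every $k$, each bit of $W_{d_k}$ not cached by user $k$ is a function of that user's cache and of one codeword $X_i$. It is *two-shot* if two codewords suffice for each bit. The choice of senders may depend on $\mathbf d$, on $k$ and on the position of the bit.

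Let $R^*(\mathbf d,\mathcal M)$ be the infimum of the achievable loads over all file sizes $F$, and let $R^*_{\rm o}(\mathbf d,\mathcal M)$ be the same infimum for one-shot delivery. With $\mathbf d$ uniform on $[N]^K$, put
$$R^*_{\rm worst}(\mathcal M)=\max_{\mathbf d}R^*(\mathbf d,\mathcal M),\qquad R^*_{\rm ave}(\mathcal M)=\mathbb E_{\mathbf d}\,R^*(\mathbf d,\mathcal M).$$
The one-shot loads $R^*_{\rm worst,o}(\mathcal M)$ and $R^*_{\rm ave,o}(\mathcal M)$ are defined in the same way.

## III. Main Results

The first theorem limits the gain from removing the one-shot constraint.

**Theorem 1 (Upper bound on the loss).** *If an uncoded placement $\mathcal M$ stores every bit at $t\ge1$ or more users, then for every demand $\mathbf d$,*
$$R^*_{\rm o}(\mathbf d,\mathcal M)\le \min\Big\{\frac Kt,\ \sqrt K+1\Big\}\,R^*(\mathbf d,\mathcal M).$$
*In particular, on a regular placement, one-shot delivery increases the worst-case and average loads by at most a factor of $N/M$.*

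The next theorem shows that $N/M$ is the correct order.

**Theorem 2 (Worst-case and average loads).** *For every rational $\mu\in(0,1/40]$ there is a number of users $K$ with the following property. For every $N\ge K$ and $M=\mu N$, there are a regular file-symmetric uncoded placement $\mathcal M$ and a two-shot XOR scheme that serves every demand with the same load $R_{\rm two}$, where*
$$R^*_{\rm worst,o}(\mathcal M)\ge\frac{N}{40M}\,R_{\rm two},\qquad R^*_{\rm ave,o}(\mathcal M)\ge\frac{N}{64M}\,R_{\rm two}.$$

**Remark 1.** These placements are not optimal for their memory size, so Theorem 2 does not contradict [3]. It shows that no constant can replace the factor of 2 in [3, Theorem 3] when the placement is given.

**Remark 2.** The bound $N/M$ needs an assumption such as regularity. Appending to every file a long part cached by all users drives $M/N$ towards 1 and leaves the ratio of the loads unchanged.

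Our proof of Theorem 2 uses a number of users that is more than exponential in $N/M$. By Theorem 1, a loss of order $N/M$ requires $\Omega((N/M)^2)$ users. Polynomially many suffice for nearly the full loss, if decoding may use any number of senders.

**Theorem 3 (Polynomially many users).** *There is an absolute constant $c$ such that, for every $\epsilon>0$, the following holds for a sequence of values $\mu\to0$. For some $K\le\mu^{-c}$, every $N\ge K$ and $M=\mu N$, there is a regular file-symmetric uncoded placement $\mathcal M$ with at most $\mu^{-c}$ sub-files per file and*
$$\min\left\{\frac{R^*_{\rm worst,o}(\mathcal M)}{R^*_{\rm worst}(\mathcal M)},\ \frac{R^*_{\rm ave,o}(\mathcal M)}{R^*_{\rm ave}(\mathcal M)}\right\}\ge\Big(\frac NM\Big)^{1-\epsilon}.$$

The constant $c$ given by the proof is very large. Our last result shows that the leading constant in the bound $K/t$ is sharp for individual demands.

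**Theorem 4 (A single demand).** *Let $m\ge2$, $K=N=3^m$ and $M=2^m-1$. There are a regular uncoded placement $\mathcal M$, which is not file-symmetric, and a demand $\mathbf d$ such that*
$$\frac{R^*_{\rm o}(\mathbf d,\mathcal M)}{R^*(\mathbf d,\mathcal M)}\ge\Big(\frac32\Big)^m-1\ge\frac NM-2.$$

## IV. Achievable D2D Coded Caching Schemes

We first prove Theorem 1. We then construct the placements and schemes for Theorems 2 and 3. Throughout, we use the following form of the acyclic index coding bound [10].

**Lemma 1.** *Let $X$ be a fixed-length function of the library, let $k_1,\dots,k_r$ be users, and let $T_1,\dots,T_r$ be disjoint sets of library bits. Suppose that, for each $j$, user $k_j$ can decode $T_j$ from $X$ and its cache, and caches no bit of $T_j\cup\dots\cup T_r$. Then $|X|\ge\sum_j|T_j|$.*

*Proof.* Set all bits outside $T_1\cup\dots\cup T_r$ to zero. The cache of $k_j$ is then determined by $T_1,\dots,T_{j-1}$. By induction, $X$ determines every $T_j$. ∎

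### A. A One-Shot Scheme for Any Placement

The idea is to let every user run a copy of a given scheme on its own share of the library. This is a fractional version of the dominating-set argument in [8, Proposition 3.1].

*Proof of Theorem 1.* Fix $\mathbf d$ and a scheme with file size $F$ and load $R$. Let $\Phi$ be the concatenation of its codewords, viewed as a function of the library. Call $(p,\mathcal V)$ *needed* if some user outside $\mathcal V$ requests file $p$.

Fix an integer $\tau\ge1$ and use files of $\tau F$ bits. Cut each $W_{p,\mathcal V}$ into $\tau$ equal blocks, and assign $\min\{|\mathcal V|,\tau\}$ of them to distinct members of $\mathcal V$. User $i$ forms a virtual library of file size $F$. Its part $(p,\mathcal V)$ is the block assigned to $i$ if there is one, and zero otherwise. User $i$ broadcasts $\Phi$ of this library.

Every user $k$ knows its own cache content for that virtual library. It therefore decodes from this one broadcast all blocks of $W_{d_k}$ assigned to $i$. The unassigned blocks of needed parts are sent uncoded. The scheme is one-shot, so
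$$R^*_{\rm o}(\mathbf d,\mathcal M)\le\frac K\tau R+\sum_{(p,\mathcal V)\text{ needed}}\max\Big\{1-\frac{|\mathcal V|}\tau,\,0\Big\}\,x_{p,\mathcal V}.\tag{1}$$
For $\tau=t$ the sum vanishes, which gives the factor $K/t$.

For the second factor, choose one requester outside $\mathcal V$ for each needed $(p,\mathcal V)$. Order the users uniformly at random, and select the parts whose chosen requester precedes all of $\mathcal V$. By Lemma 1 applied to $\Phi$, the selected parts have total normalized size at most $R$. Taking expectations,
$$\sum_{(p,\mathcal V)\text{ needed}}\frac{x_{p,\mathcal V}}{|\mathcal V|+1}\le R.$$
Now use $(1-v/\tau)(v+1)\le(\tau+1)^2/(4\tau)$ in (1), with $\tau=\lceil2\sqrt K\rceil$. The resulting factor is
$$\frac K\tau+\frac{(\tau+1)^2}{4\tau}=\sqrt K+\frac12+\frac{(\tau-2\sqrt K)^2+1}{4\tau}\le\sqrt K+1.\qquad∎$$

### B. Cross Placements and a Two-Shot Scheme

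Let $1\le b\le a\le n$. Consider a finite list of pairs of sets
$$B_u\subseteq A_u\subseteq\mathbb Z_n,\qquad |A_u|=a,\quad|B_u|=b,\qquad u\in\mathcal U,$$
which, counted with multiplicity, is invariant under translations of $\mathbb Z_n$.

The associated **cross placement** has $K=|\mathcal U|^2$ users, indexed by $(u,v)\in\mathcal U^2$. Each file is divided into $n^2$ equal sub-files $W_{p,\omega}$, $\omega\in\mathbb Z_n^2$. From every file, user $(u,v)$ caches the sub-files with
$$\omega\in(B_u\times A_v)\cup(A_u\times B_v).\tag{2}$$
The placement is file-symmetric. By translation invariance it is regular, and
$$\frac MN=\frac{2ab-b^2}{n^2}.\tag{3}$$

**Lemma 2.** *Let $q\ge1$ be an integer with $q(b+1)\le a\le n$. There is a cross placement with parameters $(n,a,b)$ on which a two-shot XOR scheme serves every demand with load*
$$K\Big(\frac2{qb}+\frac1{b^2}\Big).$$

We prove the lemma by describing the two phases.

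#### 1) Placement phase

Let $\Gamma=\mathbb Z_q\times\mathbb Z_{b+1}$ and $H=\{0\}\times\mathbb Z_{b+1}$. Write $g\sim g'$ if $g-g'\in H$. Let $\mathcal U$ be the set of all maps $u:\Gamma\setminus\{0\}\to\mathbb Z_n$. Choose sets of sizes $b$ and $a$ with
$$B_u\supseteq u(H\setminus\{0\}),\qquad A_u\supseteq B_u\cup u(\Gamma\setminus H).$$
This is possible because $b+|\Gamma\setminus H|<a$. The group $\mathbb Z_n$ acts freely on $\mathcal U$ by adding constants. We make the choice for one map in each orbit and translate it to the others, so the list is translation invariant.

For a map $f:\Gamma\to\mathbb Z_n$ and $g\in\Gamma$, define $f_g\in\mathcal U$ by $f_g(h)=f(g+h)$ for $h\ne0$. Two facts follow from the definitions.

* **(P1)** For fixed $g$, the map $f\mapsto(f_g,f(g))$ is a bijection onto $\mathcal U\times\mathbb Z_n$.
* **(P2)** If $g'\ne g$, then $f(g')\in A_{f_g}$. If also $g'\sim g$, then $f(g')\in B_{f_g}$.

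#### 2) Delivery phase

For $j\in\mathbb Z_q$, put $D_j=\{j\}\times\{1,\dots,b\}\subseteq\Gamma$, and let $D=\bigcup_jD_j$. Split each sub-file into $(qb)^2$ equal sub-pieces, labeled by $D\times D$.

For each pair of maps $e,f:\Gamma\to\mathbb Z_n$, form an array $y$ with rows and columns indexed by $D$. Its entry $y_{g,h}$ is the sub-piece with label $(g,h)$ of sub-file $(e(g),f(h))$ of the file requested by user $(e_g,f_h)$. By (P1), there are $Kn^2$ arrays, and every triple of a user, a sub-file index and a label occurs in exactly one of them.

Fix an array. By (2) and (P2), for any $(g,h)\in\Gamma^2$, user $(e_g,f_h)$ caches the entry $y_{g',h'}$ whenever
$$g'\ne g,\qquad h'\ne h,\qquad\text{and}\quad(g'\sim g\ \text{ or }\ h'\sim h).\tag{4}$$

Call user $(e_{(j,0)},f_{(j,0)})$ *sender $j$* of this array. Since $(j,0)\notin D$, condition (4) shows that it caches all rows and all columns indexed by $D_j$. It broadcasts

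* the sum of each of the $b$ rows indexed by $D_j$;
* the sum of each of the $b$ columns indexed by $D_j$;
* the sum of each of the $q$ blocks $D_j\times D_l$, $l\in\mathbb Z_q$.

Consider the user $(e_g,f_h)$ that wants $y_{g,h}$, where $g\in D_j$ and $h\in D_l$. For each $g'\in D_j\setminus\{g\}$, it caches all entries of row $g'$ other than $y_{g',h}$, so it obtains $y_{g',h}$ from the row sum. Likewise, it obtains $y_{g,h'}$ for each $h'\in D_l\setminus\{h\}$ from a column sum. It now knows every entry of the block $D_j\times D_l$ other than $y_{g,h}$, and the block sum gives $y_{g,h}$. Only senders $j$ and $l$ were used.

Each array costs $q(2b+q)$ sub-pieces of $F/(nqb)^2$ bits. Multiplying by $Kn^2$ gives the load in Lemma 2. ∎

*An example.* Let $q=3$ and $b=2$. Number the rows and columns from 1 to 6, with groups $\{1,2\}$, $\{3,4\}$ and $\{5,6\}$. The user that wants $y_{1,3}$ caches row 2 apart from $y_{2,3}$, and column 4 apart from $y_{1,4}$. It obtains $y_{2,3}$ from the first sender and $y_{1,4}$ from the second. It then decodes $y_{1,3}$ from the first sender's block sum $y_{1,3}\oplus y_{1,4}\oplus y_{2,3}\oplus y_{2,4}$. In all, 21 transmissions deliver the 36 entries.

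### C. Cross Placements with Fewer Users

To reduce $K$, we replace the list of all maps by shorter lists. We first give a delivery scheme for a general cross placement.

For a list $(S_u)_{u\in\mathcal U}$ of subsets of $\mathbb Z_n$, consider square matrices indexed by $\mathcal U\times\mathbb Z_n$. Call such a matrix *admissible* if its entry in row $(u,z)$ and column $(u',z')$ vanishes whenever $z'\notin S_u$. Say that the list *has cost $\alpha$* if $I+E$ is admissible for some $E$ of rank at most $\alpha|\mathcal U|n$. This property is preserved by enlarging the sets, by relabeling the ground set, and by concatenating lists of cost $\alpha$.

**Lemma 3.** *If $(A_u)$ has cost $\alpha$ and $(B_u)$ has cost $\beta$, then the cross placement satisfies $R^*(\mathbf d,\mathcal M)\le2K(2\alpha+\beta^2)$ for every $\mathbf d$.*

*Proof.* Let $P=I+E$ and $Q=I+G$ be the corresponding admissible matrices for $(A_u)$ and $(B_u)$. Expanding gives
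$$I\otimes I=\underbrace{P\otimes Q+Q\otimes P+Q\otimes Q}_{\Lambda}\;+\;\underbrace{E\otimes Q+Q\otimes E+G\otimes G}_{\Delta}.$$
This is the two-level identity behind Smolyak's sparse-grid interpolation [11]. The rank of $\Delta$ is at most $(2\alpha+\beta^2)Kn^2$.

Let $w$ be the vector whose entry at $((u,\omega_1),(v,\omega_2))$ is sub-file $\omega$ of the file requested by user $(u,v)$. Say that this user owns the index. By admissibility and (2), each user can compute from its cache the entries of $\Lambda w$ that it owns.

We deliver $\Delta w$ as in [7, Theorem 4]. Choose rows of $\Delta$ that form a basis of its row space. For each chosen index, its owner broadcasts the entry of $\Lambda w$, and a user that caches the entry of $w$ broadcasts that entry. Their sum is the entry of $\Delta w$. Every user can thus compute all of $\Delta w$, and then its own entries of $w=\Lambda w+\Delta w$. The load is $2\operatorname{rank}(\Delta)/n^2$. ∎

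Short lists of low cost come from the construction of Alon, Moitra and Sudakov [12], which was applied to caching in [6]. We include the proof.

**Lemma 4.** *Let $C\ge2$ and $m\ge1$ be integers, and let $n=C^m$. There is a nonempty list of at most $n$ subsets of an $n$-element set, each of size at most $4n\exp(-2m/C^4)$, that has cost $2\cdot18^m/n$.*

*Proof.* Use the ground set $[C]^m$ with the Euclidean norm. Let $\nu$ be the mean of $\|u-z\|^2$ over independent uniform $u,z$, and put
$$S_u=\{z:\ |\,\|u-z\|^2-\nu\,|>m\}.$$
By Hoeffding's inequality, the average of $|S_u|$ is at most $2n\exp(-2m/C^4)$. By Markov's inequality, at least $n/2$ of the sets satisfy the size bound. Keep those.

Call $(u,z)$ *missing* if $z\notin S_u$. Two missing pairs with $u+z=u'+z'$ satisfy
$$\|u-z'\|^2=\|u'-z\|^2=\tfrac12\big(\|u-z\|^2+\|u'-z'\|^2\big)-\|u-u'\|^2.$$
If $\|u-u'\|^2>2m$, the right side is less than $\nu-m$, so $z'\in S_u$ and $z\in S_{u'}$.

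The number of integer vectors of squared norm at most $2m$ is at most $4^m(\sum_{j\in\mathbb Z}2^{-j^2})^m<9^m$. Greedy coloring therefore splits the missing pairs with a given sum into at most $9^m$ classes, such that distinct pairs $(u,z),(u',z')$ in one class have $z'\in S_u$. There are at most $2^mn$ sums, and hence at most $18^mn$ classes.

Let $E$ have an all-one diagonal block on each class and be zero elsewhere. Then $I+E$ is admissible and $\operatorname{rank}E\le18^mn$. Dividing by $|\mathcal U|n\ge n^2/2$ gives the cost. ∎

## V. Converse Bound under the Constraint of One-Shot Delivery

In a one-shot scheme, assign each requested bit that user $k$ does not cache to one sender $i$ from which $k$ decodes it. User $i$ must cache this bit. Otherwise the bit could be flipped without changing $X_i$ or the cache of $k$.

### A. Converse Bound for Cross Placements

**Lemma 5.** *For every cross placement $\mathcal M$ with parameters $(n,a,b)$ and every demand $\mathbf d$,*
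$$R^*_{\rm o}(\mathbf d,\mathcal M)\ge\frac{N_{\rm e}(\mathbf d)}{2b}\Big(1-\frac an\Big)^2.$$

*Proof.* Choose a set $\mathcal L$ of $N_{\rm e}(\mathbf d)$ users with distinct requests. For $k=(u,v)\in\mathcal L$, let
$$O_k=(\mathbb Z_n\setminus A_u)\times(\mathbb Z_n\setminus A_v).$$
Call a row or a column of $\mathbb Z_n^2$ a *line*. The cache of $k$ is indexed by a subset of $A_u\times A_v$. Hence $k$ caches nothing on any line that meets $O_k$.

For $\omega\in O_k$, let $W^{k,i}_\omega$ be the bits of $W_{d_k,\omega}$ assigned to sender $i$. Fix $i$ and a line $\ell$. The sets $W^{k,i}_\omega$ with $k\in\mathcal L$ and $\omega\in O_k\cap\ell$ are disjoint, and none of their bits is cached by a user $k\in\mathcal L$ with $O_k\cap\ell\neq\emptyset$. Lemma 1 gives
$$R_iF\ge\sum_{k\in\mathcal L}\ \sum_{\omega\in O_k\cap\ell}|W^{k,i}_\omega|.\tag{5}$$

By (2), the sub-files cached by $i$ lie on $b$ rows and $b$ columns, and $W^{k,i}_\omega$ is empty off these lines. Sum (5) over these $2b$ lines and then over $i$:
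$$2bF\sum_iR_i\ \ge\ \sum_{k\in\mathcal L}\sum_{\omega\in O_k}\sum_i|W^{k,i}_\omega|\ =\ N_{\rm e}(\mathbf d)\,(n-a)^2\,\frac F{n^2}.\qquad∎$$

**Remark 3.** The bound does not depend on how the bits are shared among the senders. Whichever arm of its cross a sender uses to deliver a sub-file in $O_k$, the corresponding line contains no side information for user $k$.

### B. Worst-Case and Average Loads

For $N\ge K$ we have
$$\max_{\mathbf d}N_{\rm e}(\mathbf d)=K,\qquad \mathbb E_{\mathbf d}N_{\rm e}(\mathbf d)\ge N(1-e^{-K/N})\ge(1-e^{-1})K.\tag{6}$$

*Proof of Theorem 2.* Choose $n\ge4/\mu^2$ such that $b=\mu n$ and $a=(1+\mu)n/2$ are integers. By (3), $M/N=\mu$. Put $q=\lfloor1/(2\mu)\rfloor$, so that $q\ge19/(40\mu)$. Since
$$q(b+1)\le\frac n2+\frac1{2\mu}\le a,$$
Lemma 2 applies and gives
$$R_{\rm two}\le K\Big(\frac{80}{19n}+\frac1{4n}\Big)\le\frac{9K}{2n}.$$
Lemma 5 gives
$$R^*_{\rm o}(\mathbf d,\mathcal M)\ge\frac{(1-\mu)^2N_{\rm e}(\mathbf d)}{8\mu n}\ge\frac{2N_{\rm e}(\mathbf d)}{17\mu n}\ge\frac{4}{153\,\mu}\cdot\frac{N_{\rm e}(\mathbf d)}K\,R_{\rm two}.$$
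Now apply (6), noting that $4/153>1/40$ and $4(1-e^{-1})/153>1/64$. ∎

*Proof of Theorem 3.* Put $\delta=2/(512^4\ln512)$ and $c=7/\delta$. Fix an integer $r\ge10/(\epsilon\delta)$, and let $n=2^{9rs}$ for a large integer $s$. We apply Lemma 4 twice, identifying both ground sets with $\mathbb Z_n$.

* With $C=512$ and $m=rs$, it gives sets $B'_i$ of size at most $4n^{1-\delta}$. Their list has cost $\beta=n^{-1/2}$, since $2\cdot18^m\le512^{m/2}$ for $m\ge4$.
* With $C=2^r$ and $m=9s$, it gives sets $A'_j$ of size at most $n/4$ once $s$ is large. Their list has cost $\alpha=2n^{5/r-1}$, since $18\le2^5$.

Let $a=n/2$ and $b=\lceil4n^{1-\delta}\rceil$, which is at most $n/4$ for large $s$. Enlarge $B'_i$ to a set $B''_i$ of size $b$, and enlarge $B''_i\cup A'_j$ to a set $A''_{ij}$ of size $a$. For $u=(i,j,z)$ with $z\in\mathbb Z_n$, put
$$A_u=A''_{ij}+z,\qquad B_u=B''_i+z.$$
This defines a cross placement with $K\le n^6$.

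For fixed $(i,z)$, the sets $A_u$ are an enlarged translate of the list $(A'_j)$, so $(A_u)$ has cost $\alpha$. Fixing $(j,z)$ shows in the same way that $(B_u)$ has cost $\beta$. Lemmas 3 and 5 give, for every $\mathbf d$,
$$R^*(\mathbf d,\mathcal M)\le10Kn^{5/r-1},\qquad R^*_{\rm o}(\mathbf d,\mathcal M)\ge\frac{N_{\rm e}(\mathbf d)}{8b}.$$

By (3), $\mu=M/N$ satisfies $b/(2n)\le\mu\le b/n\le5n^{-\delta}$. Hence $\mu\to0$ as $s\to\infty$, and $n\le(5/\mu)^{1/\delta}$. By (6), both ratios in the theorem are at least
$$\frac{1-e^{-1}}{160\,\mu}\,n^{-5/r}\ \ge\ \frac{1-e^{-1}}{160\,\mu}\Big(\frac\mu5\Big)^{\epsilon/2}.$$
For large $s$, this exceeds $\mu^{-(1-\epsilon)}$, and both $K$ and $n^2$ are at most $(5/\mu)^{6/\delta}\le\mu^{-c}$. ∎

### C. A Single Demand

The last construction uses powers of the cyclic triangle. The rank bound $2^m$ for these digraphs is familiar from the study of their Sperner capacity [13].

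*Proof of Theorem 4.* Index users and files by $\mathbb Z_3^m$, and let $\Sigma=\{0,1\}^m$. User $k$ caches the whole files $W_{k+h}$, $h\in\Sigma\setminus\{0\}$, and requests $W_k$. The placement is regular.

In a one-shot scheme, sender $i$ can serve only the users $i+h$ with $h\in\Sigma\setminus\{0\}$. For $h,h'\in\Sigma$, user $i+h$ caches $W_{i+h'}$ only if the support of $h'$ strictly contains that of $h$. Order these users by decreasing Hamming weight of $h$. Lemma 1 shows that $R_iF$ is at least the number of bits assigned to sender $i$. Summing over $i$ gives $R^*_{\rm o}(\mathbf d,\mathcal M)\ge3^m$.

For achievability, let $\Delta_{k,k'}=1$ exactly when $k'-k\in\Sigma$. This matrix is the $m$th Kronecker power of a $3\times3$ binary matrix of rank 2 in which any two rows are independent. The rows indexed by any translate $z+\Sigma$ therefore form a basis of its row space.

Split every file into $3^m-2^m$ equal parts, and run one round for each $z\in\mathbb Z_3^m$. In round $z$, let $w_k=0$ for $k\in z+\Sigma$, and let $w_k$ be the next undelivered part of $W_k$ otherwise. Each user $k\in z+\Sigma$ can compute $(\Delta w)_k$ from its cache, and broadcasts it. Every user $k$ then knows $\Delta w$, and obtains $w_k$ by canceling cached terms.

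Each user lies outside exactly $3^m-2^m$ translates, so it receives its whole file. The load is $3^m2^m/(3^m-2^m)$, and the ratio of the two loads is at least $(3/2)^m-1$. Finally, for $m\ge2$,
$$\frac NM-\Big(\frac32\Big)^m=\frac{3^m}{2^m(2^m-1)}\le1.\qquad∎$$

With $m=3$, that is, with 27 users, the ratio already exceeds 2.

## VI. Conclusions

Over regular uncoded placements, the largest loss caused by one-shot delivery is $\Theta(N/M)$, for both the worst-case load and the average load under uniform demands. This order is reached on a file-symmetric placement with $N\ge K$, where decoding from two senders recovers the loss up to a constant factor.

Two questions remain open for these loads. The first is the best constant in front of $N/M$. The second is the growth of the largest loss with $K$, which Theorems 1 and 3 show to be polynomial with exponent at most $1/2$.
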